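\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{ISS beyond equal wave speeds: an exact criterion for nonuniform Timoshenko beams with infinite history memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which Timoshenko beams are input-to-state stable (ISS) when the only dissipation is a memory term in the bending moment. The coefficients are functions of bounded variation, the relaxation function may be singular and may decay arbitrarily slowly, and disturbances act in the domain and at both ends. We prove that ISS, integral ISS (iISS), and uniform decay of the free motion are equivalent, and that they hold in exactly two situations. In the first, one end is held by an eccentric pin, and the wave speeds are then irrelevant. In the second, the relaxation function is bounded and the difference between the travel times of shear and bending waves is constant on a set of positive measure. This is the exact form of the equal wave speed condition. It cannot be expressed through the set on which the speeds agree: we construct two smooth beams that share this set, only one of which is stable. Polynomial and exponential iISS are characterized as well. The proofs combine compactness of wave amplitudes, Wiener's theorem on the atoms of a measure, and a renewal inequality.
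\end{abstract}

\section{Introduction}

\subsection{Brief review of the equal wave speed condition}
A Timoshenko beam carries shear waves, with speed $c_1$, and bending waves, with speed $c_2$. If only the bending is damped, shear waves lose energy only by turning into bending waves. For constant coefficients and classical boundary conditions, this conversion is uniformly effective precisely when $c_1=c_2$. This was shown in \cite{Sou} for friction, in \cite{ABMR} for finite memory, and in \cite{MF} for infinite memory. For the uniform clamped beam with equal speeds, the authors of \cite{CDP} identified the bounded, absolutely continuous relaxation functions that give exponential stability.

Ordinary materials, however, have $c_1<c_2$; see \cite{Del}. For unequal speeds, the available decay rates require smoother initial data \cite{MF,JLX}. For variable coefficients, exponential stability under frictional or thermal damping has been obtained by imposing $c_1=c_2$ on the whole beam or on a subinterval; see \cite{AKS,AJMM,RAM}. In the opposite direction, waves whose speeds are separated decouple at high frequencies \cite{NRL,Ala}. We know of no necessary and sufficient condition for nonuniform beams, even with smooth coefficients.

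\subsection{Input-to-state stability for beams with memory}
Input-to-state stability (ISS) and integral input-to-state stability (iISS), introduced in \cite{S89,S98}, bound the state by a decaying function of the initial data plus a gain applied to the disturbance. The survey \cite{MP} covers infinite-dimensional systems. A semigroup with a slowly fading memory is not exponentially stable, so the initial data must be measured by more than their state norm. The polynomial iISS (PiISS) of \cite{Wak} uses the graph norm for this purpose.

Guo and Zheng \cite{GZ} used instead the state norm together with the supremum of the past strain. They proved PiISS with respect to in-domain disturbances for the uniform clamped beam with equal speeds, under a Tolksdorf-type differential inequality for the relaxation function. They left open unequal speeds, more general relaxation functions, other boundary conditions, and boundary disturbances. Their work is our starting point.

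\subsection{Challenges and contributions}
Two difficulties prevent the use of the Lyapunov functionals of \cite{ABMR,GZ}.
\begin{itemize}
\item These functionals rely on a cancellation that requires $c_1=c_2$. It is unavailable when the speeds agree on no interval, and the coefficients considered here cannot even be differentiated.
\item Without a differential inequality for the relaxation function, the dissipation does not control the energy stored in the history.
\end{itemize}
We answer the four questions of \cite{GZ} with one criterion, and do so for nonuniform beams. The main contributions are the following.
\begin{itemize}
\item For classical supports and bounded relaxation functions, ISS holds if and only if the function $x\mapsto\int_0^x(1/c_1-1/c_2)$ has a level set of positive measure. Equality of the speeds on an interval is not necessary, and equality on a set of nearly full measure is not sufficient.
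\item A pin placed at any nonzero distance from an end section gives ISS for \emph{all} wave speeds, although the pin itself dissipates nothing. Without such a pin, a singular relaxation function rules out ISS, even at equal speeds.
\item When the criterion holds, the state is bounded by the $L^p$ norm of the in-domain and boundary disturbances for every $p\in[2,\infty]$. When it fails, the gain on $(0,T)$ grows at the same rate as for an undamped beam.
\item We give necessary and sufficient conditions for PiISS and for exponential iISS (EiISS).
\end{itemize}
To our knowledge, the criterion is new already in the absence of disturbances and for an exponential relaxation function.

\subsection{Organization of the paper}
Section \ref{sec:2} describes the model and the results, and Section \ref{sec:3} constructs the solutions. Section \ref{sec:4} contains the frequency-domain analysis from which the criterion arises. Section \ref{sec:5} transfers it to the time domain, and Section \ref{sec:6} concludes.

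\textbf{Notation.} We write $\|\cdot\|$ for the norm of $L^2(0,1)$. Integrals without limits are taken over $(0,1)$, and $|\Omega|$ is the Lebesgue measure of $\Omega$. Functions are complex-valued, and the dot is the bilinear product on $\mathbb C^2$. Real and imaginary parts of solutions are solutions, so the results also hold for real data. The classes $\mathcal K$, $\mathcal K_\infty$, and $\mathcal{KL}$ are the usual ones \cite{MP}. The positive constants $c$ and $C$ may change from line to line. They never depend on the time, the frequency, or the data.

\section{Problem formulation and main results}\label{sec:2}

\subsection{Problem formulation}
Let $U=(\phi,\psi)$ consist of the transverse displacement and the rotation angle, and let $\Sigma=(S,M)$ consist of the shear force and the bending moment. For $x\in(0,1)$ and $t>0$, consider
\begin{subequations}\label{sys}
\begin{gather}
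\rho_1\phi_{tt}-S_x=f,\qquad \rho_2\psi_{tt}-M_x+S=h,\\
S=k(\phi_x+\psi),\qquad M=b\psi_x-a\int_0^\infty g(s)\psi_x(x,t-s)\dd s,\label{law}\\
U(j,t)-w_j(t)\in\V_j,\qquad \Sigma(j,t)-d_j(t)\in\V_j^\perp,\qquad j=0,1.\label{bc}
\end{gather}
\end{subequations}
Here $F=(f,h)$ is the in-domain disturbance, $w_j$ is a motion of the support, and $d_j$ is an end load. We write $\rho=\operatorname{diag}(\rho_1,\rho_2)$.

Each $\V_j$ is an arbitrary subspace of $\mathbb C^2$ spanned by real vectors. Four choices give the \emph{classical} supports: clamped ($\phi=\psi=0$), free ($S=M=0$), pinned ($\phi=M=0$), and sliding ($\psi=S=0$). Every other choice has the form
\begin{equation}\label{ecc}
\phi+\ell\psi=0,\qquad M=\ell S,\qquad \ell\in\R\setminus\{0\}.
\end{equation}
We call this support an \emph{eccentric pin}. It describes an end section joined by a rigid massless arm to a pin at $x=j-\ell$. The system of \cite{GZ} has constant coefficients, $a=1$, clamped ends, and no boundary disturbances.

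\begin{assumption}\label{a1}
The functions $\rho_1,\rho_2,k,b,a:[0,1]\to\R$ have bounded variation and positive infima.
\end{assumption}
\begin{assumption}\label{a2}
The function $g:\R_{>0}\to\R_{>0}$ is nonincreasing, locally absolutely continuous, and integrable. With $G(t)=\int_t^\infty g(s)\dd s$ and $g_0=G(0)$, the relaxed modulus $\hat b=b-g_0a$ has a positive infimum.
\end{assumption}
\begin{assumption}\label{a3}
(i) No nonzero rigid displacement $U=(\alpha-\beta x,\beta)$ satisfies $U(j)\in\V_j$ for $j=0,1$.
(ii) If both ends are pinned, there are no $\lambda>0$ and $\phi\in H_0^1(0,1)$ such that $k(\phi'+1)=\lambda^2\rho_2$ and $\rho_2'=-\rho_1\phi$.
\end{assumption}
\begin{assumption}\label{a4}
The disturbances $f,h$ belong to $L^1_{\rm loc}(\R_{\ge0};L^2(0,1))$. The disturbances $w_j,d_j$ are smooth and vanish near $t=0$.
\end{assumption}
These assumptions are in force throughout. Assumption \ref{a3} discards no stable beam. If it fails, then either a rigid displacement or the pure shear oscillation $e^{i\lambda t}(\phi,1)$ is a free motion that does not decay. The smoothness of $w_j,d_j$ is removed in Remark \ref{rem:rough}.

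Following \cite{Daf}, we introduce the history variable
\begin{equation}\label{eta}
\eta^t(s)=\psi_x(t)-\psi_x(t-s),\qquad s>0.
\end{equation}
The state $X=(U,U_t,\eta^t)$ lies in the space
\[
\X=H^1(0,1)^2\times L^2(0,1)^2\times L_g^2,\qquad L_g^2=L^2\big(\R_{>0},g(s)\dd s;L^2(0,1)\big),
\]
with the product norm. The initial state $X_0=(U_0,W_0,\eta_0)$ lies in
\[
\mathcal H=\{(U,W,\eta)\in\X:\ U(j)\in\V_j,\ j=0,1\}.
\]
It determines the past strain through $\psi_x(-s)=\psi_x(0)-\eta_0(s)$. We measure the data by
\begin{gather*}
R(X_0)=\|X_0\|_\X+\operatorname*{ess\,sup}_{s>0}\|\psi_x(-s)\|,\\
u(t)=\|f(t)\|+\|h(t)\|+\sum_{j=0,1}\big(|d_j(t)|+|w_j(t)|+|w_j'(t)|\big),\qquad
[u]_t=\sup_{\tau\le t}\|u\|_{L^2(\tau-1,\tau)},
\end{gather*}
where $u=0$ for negative times. Note that $[u]_t\le\|u\|_{L^p(0,t)}$ for all $p\in[2,\infty]$.

\subsection{Main results}
As in \cite{GZ}, the transient is expressed through $R(X_0)$.
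\begin{definition}
System \eqref{sys} is \emph{ISS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
\[
\|X(t)\|_\X\le\beta(R(X_0),t)+\gamma\big(\|u\|_{L^\infty(0,t)}\big),\qquad t\ge0,
\]
whenever the right-hand side is finite. It is \emph{iISS} if this holds with the last term replaced by $\gamma\big(\int_0^t\mu(u(\tau))\dd\tau\big)$ for some $\mu\in\mathcal K$. It is \emph{PiISS} if it is iISS with $\beta(r,t)=O(t^{-m})$ for some $m>0$ and all $r$. It is \emph{EiISS} if the iISS estimate holds for all $X_0\in\mathcal H$ with $\beta(R(X_0),t)$ replaced by $C\|X_0\|_\X e^{-mt}$ for some $m>0$.
\end{definition}

The wave speeds, the travel times, and the \emph{lag} $\theta$ are
\[
c_1=\sqrt{k/\rho_1},\qquad c_2=\sqrt{b/\rho_2},\qquad \tau_i(x)=\int_0^x\frac{\mathrm dy}{c_i(y)},\qquad\theta=\tau_1-\tau_2.
\]
We say that \emph{condition} (C) holds if at least one of the following is true.
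\begin{enumerate}
\item[(C1)] At least one end is held by an eccentric pin.
\item[(C2)] We have $g(0+)<\infty$, and $\theta$ is constant on a set of positive measure.
\end{enumerate}

A \emph{regular majorant} of $G$ is a nonincreasing function $\Gamma:\R_{\ge0}\to\R_{>0}$ such that $\Gamma\ge G$ and $\Gamma(t/2)\le C_\Gamma\Gamma(t)$. There is always one that decreases to zero, namely $\Gamma(t)=t^{-1}\int_0^tG(s)\dd s$.

\begin{theorem}\label{thm1}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item Condition {\rm(C)} holds.
\item System \eqref{sys} is ISS.
\item System \eqref{sys} is iISS.
\item There is $\beta\in\mathcal{KL}$ such that $\|X(t)\|_\X\le\beta(R(X_0),t)$ for all undisturbed solutions.
\item For some $p\in(1,\infty]$, every $f\in L^p(\R_{\ge0};L^2(0,1))$ produces a bounded state when all other data vanish.
\end{enumerate}
If {\rm(C)} holds, then for each regular majorant $\Gamma$ there is $C$ such that
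\begin{equation}\label{iss}
\|X(t)\|_\X\le C\,R(X_0)\sqrt{\Gamma(t)}+C\,[u]_t,\qquad t\ge0.
\end{equation}
If {\rm(C)} fails, then for every $T>0$ and $p\in[1,\infty]$ there is $f\ne0$ on $(0,T)$ such that, with all other data zero,
\begin{equation}\label{growth}
\|X(T)\|_\X\ge c\,T^{1-1/p}\|f\|_{L^p(0,T;L^2(0,1))}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm2}
\begin{enumerate}[(i)]
\item There is always an undisturbed solution with $R(X_0)<\infty$ and $\|X(t)\|_\X\ge c\sqrt{G(t)}$ for all $t\ge0$. System \eqref{sys} is PiISS if and only if {\rm(C)} holds and $G(t)=O(t^{-m})$ for some $m>0$.
\item System \eqref{sys} is EiISS if and only if {\rm(C)} holds and there are $C,m>0$ such that
\begin{equation}\label{cp}
g(t+s)\le Ce^{-mt}g(s),\qquad t\ge0,\ s>0.
\end{equation}
The same two conditions characterize exponential stability of the undisturbed system.
\end{enumerate}
\end{theorem}

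Condition \eqref{cp} comes from \cite{CP}. For the undisturbed uniform clamped beam with equal speeds and bounded $g$, Theorem \ref{thm2}(ii) is the result of \cite{CDP}.

If $c_1-c_2$ does not change sign, the level sets of $\theta$ are intervals. The condition on $\theta$ then says that $c_1=c_2$ a.e.\ on some interval. In general the situation is different.

\begin{corollary}\label{cor}
Let $g(s)=e^{-s}/2$ and $\varepsilon\in(0,1)$. There are two clamped beams with $C^\infty$ coefficients for which $\{c_1=c_2\}$ is the same nowhere dense set, of measure greater than $1-\varepsilon$. The first is EiISS, and the second has none of the properties in Theorem \ref{thm1}.
\end{corollary}

\begin{remark}
On the rigid arm of an eccentric pin both waves travel instantaneously, so the arm acts like an interval of constant lag. Unlike (C1), however, (C2) is fragile. It forces $|\{c_1=c_2\}|>0$, since $\theta'=0$ a.e.\ on a level set. Hence it survives the multiplication of $\rho_1$ by at most countably many constants. An eccentric pin is thus the only way to obtain ISS in \eqref{sys} that persists under small errors in the coefficients.
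\end{remark}

\begin{remark}\label{rem:rough}
Under (C), estimate \eqref{iss} extends the solution map by continuity to all $d_j\in L^2_{\rm loc}(\R_{\ge0})$ and all $w_j\in H^1_{\rm loc}(\R_{\ge0})$ with $w_j(0)=0$. The estimate remains valid for these disturbances.
\end{remark}

\begin{remark}
Our history variable is the $x$-derivative of the one in \cite{GZ}. For clamped ends, their state space corresponds to histories of zero spatial mean, and all the examples in our proofs can be chosen in it. Their hypotheses give $g(t)\le C(1+t)^{-m}$ with $m=1/(\delta_1-1)>2$, where $\delta_1$ is their Tolksdorf exponent. Estimate \eqref{iss} then improves their PiISS exponent $m/4$ to $(m-1)/2$. By Theorem \ref{thm2}(i), this is optimal for $g(t)=c(1+t)^{-m}$. In particular, the exponent $m/2$ stated in \cite[Theorem 1]{GZ} for the undisturbed system cannot hold for all bounded histories. The role of the tail $G$ for bounded histories is known from \cite{GM,Bom}.
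\end{remark}

\section{Well-posedness analysis}\label{sec:3}
For $X=(U,W,\eta)\in\X$, define the energy seminorm by
\[
\|X\|_E^2=\int\big(k|\phi'+\psi|^2+\hat b|\psi'|^2+\rho_1|W_1|^2+\rho_2|W_2|^2\big)\dd x+\int_0^\infty g(s)\|\sqrt a\,\eta(s)\|^2\dd s.
\]
Clearly
\begin{equation}\label{gard}
c\|X\|_E\le\|X\|_\X\le C\big(\|X\|_E+\|U\|\big).
\end{equation}
By Rellich's theorem and Assumption \ref{a3}(i), the term $\|U\|$ can be dropped on $\mathcal H$. We use $\|\cdot\|_E$ as the Hilbert norm of $\mathcal H$.

Set $S=k(\phi'+\psi)$ and $M=\hat b\psi'+a\int_0^\infty g(s)\eta(s)\dd s$. Define
\[
\A_{\max}X=\big(W,\ \rho^{-1}(S',M'-S),\ W_2'-\eta_s\big)
\]
on the states with $W,\Sigma\in H^1(0,1)^2$, $\eta_s\in L_g^2$, and $\eta(0)=0$. Let $\A$ be its restriction to the states with $U(j),W(j)\in\V_j$ and $\Sigma(j)\in\V_j^\perp$ for $j=0,1$.

\begin{proposition}\label{wp}
The operator $\A$ generates a contraction semigroup on $\mathcal H$. System \eqref{sys} has a unique mild solution $X\in C(\R_{\ge0};\X)$, which satisfies \eqref{eta} and depends linearly and causally on the data.

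Suppose that $X_0\in\Dom(\A)$ and that the disturbances are smooth in time with compact support in $t>0$. Then $U,U_t,\Sigma$ are bounded and continuous in time with values in $H^1$, the same holds for $U_{tt}$ with values in $L^2$, and
\begin{equation}\label{energy}
\frac12\frac{\mathrm d}{\mathrm dt}\|X\|_E^2\le\re\big[\Sigma\cdot\overline{U_t}\big]_{x=0}^{x=1}+\re\int F\cdot\overline{U_t}\dd x.
\end{equation}
\end{proposition}

\begin{proof}
Since $g$ is nonincreasing, right translation is a contraction semigroup on $L_g^2$. Its generator is $-\partial_s$ with the condition $\eta(0)=0$; see \cite{CP}. Integration by parts in $x$ therefore gives $\re\langle\A_{\max}X,X\rangle_E\le\re[\Sigma\cdot\overline W]_0^1$. In particular, $\A$ is dissipative.

Let $X^*=(U^*,W^*,\eta^*)\in\mathcal H$. The first and third components of $(\omega-\A)X=X^*$ are equivalent to
\begin{equation}\label{res}
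W=\omega U-U^*,\quad \eta(s)=(1-e^{-\omega s})\psi'+\xi(s),\quad
\xi(s)=\int_0^se^{-\omega(s-\sigma)}\big(\eta^*(\sigma)-(\psi^*)'\big)\dd\sigma.
\end{equation}
For $\omega=1$ we have $\xi\in L_g^2$. The second component is then a variational problem for $U$, subject to $U(j)\in\V_j$, with the coercive quadratic form
\[
\int\Big(\rho U\cdot\overline U+k|\phi'+\psi|^2+\Big(b-a\int_0^\infty g(s)e^{-s}\dd s\Big)|\psi'|^2\Big)\dd x.
\]
The Lax--Milgram theorem solves it, and the solution has $\Sigma\in H^1$ and $\Sigma(j)\in\V_j^\perp$. Thus $I-\A$ is onto, and the Lumer--Phillips theorem \cite{Paz} applies.

To include the boundary data $v=(w_0,w_1,d_0,d_1)$, let $Lv\in H^1(0,1)^2$ be the static displacement satisfying \eqref{bc} with $S'=0$, $M'=S$, and $M=\hat b\psi'$. It exists by the Lax--Milgram theorem. For $\tilde X=X-(Lv,L\dot v,0)$, system \eqref{sys} becomes
\[
\frac{\mathrm d\tilde X}{\mathrm dt}=\A\tilde X+\big(0,\ \rho^{-1}F-L\ddot v,\ \partial_x(L\dot v)_2\big),\qquad\tilde X(0)=X_0.
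\]
Duhamel's formula defines the mild solution, and integration of the transport equation gives \eqref{eta}. For the regular data in the statement, the solution is classical. By contractivity, $X$ and $\dot X$ stay bounded after the disturbances have ceased. The regularity of $\Sigma$ follows from the equations, and \eqref{energy} follows from the inequality for $\A_{\max}$.
\end{proof}

\section{Construction of wave amplitudes and frequency estimates}\label{sec:4}
For $\lambda\in\R$, put
\[
\tilde g(\lambda)=\int_0^\infty g(s)e^{-i\lambda s}\dd s,\qquad b_\lambda=b-\tilde g(\lambda)a,\qquad\delta(\lambda)=-\lambda\im\tilde g(\lambda).
\]
Then $\re b_\lambda\ge\hat b$ and $\lambda\im b_\lambda=\delta(\lambda)a$. We start with two lemmas.

\begin{lemma}\label{ker}
We have $\delta(\lambda)>0$ for $\lambda\ne0$. As $\lambda\to\infty$, we have $\delta(\lambda)\to g(0+)\in(0,\infty]$ and $\delta(\lambda)/\lambda\to0$. If $g(0+)<\infty$, then $\lambda\tilde g(\lambda)$ is bounded.
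\end{lemma}
\begin{proof}
Since $g(s)=\int_s^\infty|g'(\sigma)|\dd\sigma$, Fubini's theorem gives $\int_0^\infty s|g'(s)|\dd s=g_0$ and
\[
i\lambda\tilde g(\lambda)=\int_0^\infty|g'(s)|(1-e^{-i\lambda s})\dd s,\qquad
\delta(\lambda)=\int_0^\infty|g'(s)|(1-\cos\lambda s)\dd s.
\]
The assertions follow from these formulas and the Riemann--Lebesgue lemma. When $g(0+)=\infty$, we restrict the last integral to $s>\varepsilon$ and obtain $\liminf\delta(\lambda)\ge g(\varepsilon)$ for every $\varepsilon>0$.
\end{proof}

The first part of the next lemma is the classical sidewise energy estimate; compare \cite{CZ}.

\begin{lemma}\label{ode}
Let $\alpha,\varrho:[0,1]\to[1/K,K]$ have total variation at most $K$, and let $\lambda\in\R$. Suppose that $y\in H^1(0,1)^2$ and $q\in L^2(0,1)^2$ satisfy
\[
y_1'=\lambda\alpha y_2+q_1,\qquad y_2'=-\lambda\varrho y_1+q_2.
\]
Then, with $C$ depending only on $K$,
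\begin{equation}\label{side}
\max|y|^2\le C\big(\min|y|^2+\|y\|\,\|q\|\big).
\end{equation}
Set $\zeta=\sqrt{\varrho/\alpha}$ and $\tau(x)=\int_0^x\sqrt{\alpha\varrho}$. The \emph{amplitudes} $A^\pm=e^{\mp i\lambda\tau}(y_2\pm i\zeta y_1)$ satisfy
\begin{equation}\label{amp}
(A^\pm)'=e^{\mp i\lambda\tau}\big(q_2\pm i\zeta q_1\pm iy_1\zeta'\big)
\end{equation}
as measures on $(0,1)$. In particular, $\|A^\pm\|_{BV}\le C(\|y\|+\|q\|)$.
\end{lemma}
\begin{proof}
If $\alpha$ and $\varrho$ are smooth, put $\Phi=\zeta^2|y_1|^2+|y_2|^2$. The terms containing $\lambda$ cancel in $\Phi'$, so $|\Phi'|\le2|\zeta'/\zeta|\Phi+C|y||q|$. Gronwall's inequality, applied in both directions from a minimum point of $|y|$, gives \eqref{side}.

In general, we mollify $\alpha$ and $\varrho$. This preserves $K$ and changes $q$ by a term that tends to zero in $L^2$, since $\lambda$ and $y$ are fixed. Identity \eqref{amp} is the product rule, which is valid because $y$ and $\tau$ are absolutely continuous.
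\end{proof}

We shall use two further facts. Bounded subsets of $BV(0,1)$ are relatively compact in $L^1(0,1)$. Also, $\tau_1+\tau_2$ is bi-Lipschitz, so the Riemann--Lebesgue lemma gives
\begin{equation}\label{rl}
e^{\pm i\lambda(\tau_1+\tau_2)}\to0\quad\text{weakly-$*$ in $L^\infty(0,1)$ as }\lambda\to\infty.
\end{equation}

\subsection{A uniform frequency response under condition (C)}
Consider the following problem for $U,\Sigma\in H^1(0,1)^2$, which includes a stress source $r=(r_1,r_2)\in L^2(0,1)^2$:
\begin{equation}\label{freq}
\begin{aligned}
S&=k(\phi'+\psi)+r_1,&\qquad S'&=-\lambda^2\rho_1\phi-f,\\
M&=b_\lambda\psi'+r_2,& M'&=-\lambda^2\rho_2\psi+S-h,\\
U(j)&-w_j\in\V_j,&\Sigma(j)&-d_j\in\V_j^\perp,\qquad j=0,1.
\end{aligned}
\end{equation}
Put
\[
N=\max_{[0,1]}\big(|\Sigma|+(1+|\lambda|)|U|\big),\qquad
D=\|F\|+|d_0|+|d_1|+(1+|\lambda|)\big(\|r\|+|w_0|+|w_1|\big).
\]

\begin{proposition}\label{unif}
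If {\rm(C)} holds, then $N+\|U\|_{H^1}\le CD$ for all $\lambda\in\R$ and all solutions of \eqref{freq}.
\end{proposition}

\begin{proof}
Since $\|U\|_{H^1}\le C(N+D)$, it suffices to bound $N$. Suppose that there is a sequence of solutions with $N=1$ and $D\to0$. We omit its index. After conjugation and extraction, $\lambda\ge0$ and $\lambda\to\lambda_\infty\in[0,\infty]$.

Integration by parts gives
\begin{multline}\label{id}
\int\big(k|\phi'+\psi|^2+b_\lambda|\psi'|^2-\lambda^2\rho U\cdot\overline U\big)\dd x\\
=[\Sigma\cdot\overline U]_0^1+\int\big(F\cdot\overline U-r_1\overline{(\phi'+\psi)}-r_2\overline{\psi'}\big)\dd x.
\end{multline}
At each end, $\Sigma\cdot\overline U=\Sigma\cdot\overline{w_j}+d_j\cdot\overline{(U-w_j)}$. Hence the right-hand side of \eqref{id} is $O(D/(1+\lambda))$.

\textbf{Step 1: the frequencies tend to infinity.}
Suppose that $\lambda_\infty<\infty$. Then $U$ and $\Sigma$ are bounded in $H^1$. A subsequence converges weakly in $H^1$ and uniformly to a nonzero solution of \eqref{freq} with $\lambda=\lambda_\infty$ and zero data. We apply \eqref{id} to this limit.

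If $\lambda_\infty=0$, the limit is a rigid displacement, contrary to Assumption \ref{a3}(i). If $\lambda_\infty>0$, the imaginary part of \eqref{id} shows that $\psi$ is constant. Then $M=0$ and $S=\lambda_\infty^2\rho_2\psi$. The constant $\psi$ is nonzero, since otherwise $S=0$ and $\phi=0$. Thus, at both ends, $\V_j^\perp$ contains $(S(j),0)\ne0$ and $\V_j$ contains $U(j)\ne0$. Both ends are therefore pinned, and $\phi/\psi$ violates Assumption \ref{a3}(ii). Hence $\lambda\to\infty$.

\textbf{Step 2: only a shear wave survives.}
Write $P=(\lambda\phi,S)$, $Q=(\lambda\psi,M)$, and $\delta=\delta(\lambda)$. By Lemma \ref{ker}, $\delta\ge c$ and $\delta/\lambda\to0$. The imaginary part of \eqref{id} gives $\delta\|\psi'\|^2\to0$, and so $\delta\|M\|^2\to0$. The equation for $M'$ gives
\[
\int\rho_2|\lambda\psi|^2\dd x=\int M\overline{\psi'}\dd x-[M\overline\psi]_0^1+\int(S-h)\overline\psi\dd x\le\|M\|\,\|\psi'\|+\frac C\lambda.
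\]
Consequently, $\delta\|Q\|^2\to0$.

Lemma \ref{ode} applies to $Q$, with $K$ independent of $\lambda$, if we take
\[
\alpha=\re\frac1{b_\lambda},\qquad\varrho=\rho_2,\qquad q=\Big(i\lambda M\im\frac1{b_\lambda}-\frac{\lambda r_2}{b_\lambda},\ S-h\Big).
\]
Here $\|q\|\le C(\delta\|Q\|+1)$, so \eqref{side} gives $\max|Q|\to0$. Since $N=1$, it follows that $\max|P|\ge c$.

Lemma \ref{ode} also applies to $P$, with $\alpha=1/k$, $\varrho=\rho_1$, and $q=(-\lambda\psi-\lambda r_1/k,-f)$. This $q$ tends to zero in $L^2$. Hence, far enough along the sequence,
\begin{equation}\label{PQ}
\max|Q|\to0\qquad\text{and}\qquad\min|P|\ge c.
\end{equation}

\textbf{Step 3: contradiction under (C1).}
At the eccentric end, $\lambda(\phi+\ell\psi)\to0$ and $M-\ell S\to0$. Since $\ell\ne0$ and $Q\to0$ there, we get $P\to0$ at that end. This contradicts \eqref{PQ}.

\textbf{Step 4: contradiction under (C2).}
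Now $\lambda\tilde g(\lambda)$ is bounded. We apply Lemma \ref{ode} to $Q$ again, this time with $\alpha=1/b$ and $\varrho=\rho_2$. Then $\tau=\tau_2$, $q_2=S-h$, and
\[
q_1=\lambda(b_\lambda^{-1}-b^{-1})M-\lambda r_2/b_\lambda\to0\quad\text{in }L^2.
\]
Let $B^\pm$ be the amplitudes of $Q$. They tend to zero uniformly. By \eqref{amp}, $(B^\pm)'-e^{\mp i\lambda\tau_2}S$ tends to zero in the norm of measures. Thus $e^{\mp i\lambda\tau_2}S\to0$ in distributions. Since $|S|\le1$, this convergence holds weakly-$*$ in $L^\infty$.

Let $A^\pm$ be the amplitudes of $P$. They are bounded in $BV$, so we may assume that $A^\pm\to A_\infty^\pm$ in $L^1$ and a.e. The limits are bounded, and \eqref{PQ} gives
\begin{equation}\label{nonzero}
|A_\infty^+|^2+|A_\infty^-|^2\ge c\quad\text{a.e.}
\end{equation}
Since $2S=A^+e^{i\lambda\tau_1}+A^-e^{-i\lambda\tau_1}$, we have
\[
2e^{\mp i\lambda\tau_2}S=A^\pm e^{\pm i\lambda\theta}+A^\mp e^{\mp i\lambda(\tau_1+\tau_2)}.
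\]
Let $\theta=\theta_0$ on a set $\Omega$ with $|\Omega|>0$. Multiply the last identity by $\overline{A_\infty^\pm}$ and integrate over $\Omega$. The left-hand side tends to zero, and so does the last term by \eqref{rl}. Therefore
\[
e^{\pm i\lambda\theta_0}\int_\Omega|A_\infty^\pm|^2\dd x\to0.
\]
Both $A_\infty^+$ and $A_\infty^-$ vanish a.e.\ on $\Omega$, which contradicts \eqref{nonzero}.
\end{proof}

\subsection{Almost undamped shear waves when condition (C) fails}

\begin{proposition}\label{quasi}
If {\rm(C)} fails, there are $\lambda_n\to\infty$ and $X_n=(U_n,W_n,\eta_n)\in\Dom(\A)$ such that
\[
\|X_n\|_E=1,\qquad R(X_n)\le C,\qquad\|(i\lambda_n-\A)X_n\|_E\to0,\qquad\int\rho_1|W_{n,1}|^2\dd x\to\frac12.
\]
\end{proposition}

\begin{proof}
Both supports are classical. Each therefore imposes one \emph{shear condition}, $\phi=0$ or $S=0$, and one \emph{bending condition}, $\psi=0$ or $M=0$. Let $\Lambda y=-\rho_1^{-1}(ky')'$ with the shear conditions, read as $y=0$ or $ky'=0$. This operator is nonnegative and self-adjoint in $L^2(\rho_1\dd x)$, and its resolvent is compact.

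\textbf{Step 1: every large $\nu$ is within a bounded distance of the spectrum of $\sqrt\Lambda$.}
Let $y\ne0$ be a real solution of $(ky')'=-\nu^2\rho_1y$. By \eqref{side}, we can normalize it so that $c\le|(\nu y,ky')|\le1$ on $[0,1]$. Fix a nonzero real cut-off $\chi$, supported in $(0,1)$, that is a smooth function of $\int_0^xk^{-1}$. Then $k\chi'$ is Lipschitz, $\chi y\in\Dom(\Lambda)$, and
\[
(\Lambda-\nu^2)(\chi y)=-\rho_1^{-1}\big(2k\chi'y'+(k\chi')'y\big)
\]
is bounded in $L^2$. Multiplying the equation for $y$ by $\chi^2y$ gives
\[
\int\chi^2\big(k(y')^2-\nu^2\rho_1y^2\big)\dd x=O(1/\nu).
\]
The same integral with a plus sign is at least $c$. Hence $\|\chi y\|\ge c/\nu$ for large $\nu$. By the spectral theorem, $\Lambda$ has an eigenvalue $\lambda^2$, with $\lambda\ge0$, such that $|\lambda^2-\nu^2|\le C\nu$. Thus $|\lambda-\nu|\le C$.

\textbf{Step 2: choice of the frequencies.}
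If $g(0+)=\infty$, take any sequence of eigenvalues $\lambda_n^2\to\infty$ of $\Lambda$. If $g(0+)<\infty$, all level sets of $\theta$ are null, and we use the argument of Wiener's theorem \cite{Kat}. For $v\in L^1(0,1)$, Fubini's theorem and dominated convergence give
\[
\lim_{T\to\infty}\frac1T\int_0^T\Big|\int ve^{i\nu\theta}\dd x\Big|^2\dd\nu=\iint_{\{\theta(x)=\theta(x')\}}v(x)\overline{v(x')}\dd x\dd x'=0.
\]
Let $(v_m)_{m\ge1}$ be dense in the unit ball of $L^1(0,1)$. The nonnegative function $\sum_m2^{-m}|\int v_me^{i\nu\theta}\dd x|^2$ has mean value zero on $\R_{>0}$, so it tends to zero along some sequence $\nu_n\to\infty$. Then $e^{i\nu_n\theta}\to0$ weakly-$*$ in $L^\infty$.

By Step 1 and extraction, there are eigenvalues $\lambda_n^2$ of $\Lambda$ such that $\lambda_n-\nu_n$ converges. Then $e^{i(\lambda_n-\nu_n)\theta}$ converges uniformly, and hence
\begin{equation}\label{wiener}
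e^{\pm i\lambda_n\theta}\to0\quad\text{weakly-$*$ in }L^\infty(0,1).
\end{equation}

\textbf{Step 3: the bending response tends to zero.}
We omit the index $n$. Let $\Lambda y=\lambda^2y$, normalized by $\int\rho_1|\lambda y|^2\dd x=\int k|y'|^2\dd x=\frac12$, and put $S_0=ky'$. Consider
\begin{equation}\label{bend}
M=b_\lambda\psi',\qquad M'=-\lambda^2\rho_2\psi+S_0,
\end{equation}
with the bending conditions. Every solution satisfies
\[
\int\big(b_\lambda|\psi'|^2-\rho_2|\lambda\psi|^2\big)\dd x=-\int S_0\overline\psi\dd x.
\]
Put $Q=(\lambda\psi,M)$ and $I=|\int S_0\lambda\overline\psi\dd x|$. The imaginary part of this identity gives $\delta\|\psi'\|^2\le CI$, and the real part gives $\|\lambda\psi\|^2\le C\|\psi'\|^2+CI/\lambda$. Since $\delta/\lambda$ is bounded,
\begin{equation}\label{QI}
\delta\|Q\|^2\le CI\le C\|Q\|.
\end{equation}
The same computation with $S_0=0$ proves uniqueness in \eqref{bend}. The Fredholm alternative then gives existence.

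If $g(0+)=\infty$, then $\delta\to\infty$, and \eqref{QI} gives $\|Q\|\to0$. If $g(0+)<\infty$, then \eqref{QI} shows that $\|Q\|$ is bounded. We apply Lemma \ref{ode} to $(\lambda y,S_0)$ with $\alpha=1/k$, and to $Q$ with $\alpha=1/b$. In the latter case $q=(\lambda(b_\lambda^{-1}-b^{-1})M,S_0)$ is bounded in $L^2$. The respective amplitudes $A^\pm$ and $B^\pm$ are thus bounded in $BV$, and
\[
S_0=\frac{A^+e^{i\lambda\tau_1}+A^-e^{-i\lambda\tau_1}}2,\qquad
\lambda\psi=\frac{B^+e^{i\lambda\tau_2}-B^-e^{-i\lambda\tau_2}}{2i\sqrt{\rho_2b}}.
\]
So $\int S_0\lambda\overline\psi\dd x$ is a sum of four terms. Each pairs one of $e^{\pm i\lambda\theta}$, $e^{\pm i\lambda(\tau_1+\tau_2)}$ with a function from a fixed compact subset of $L^1$. By \eqref{rl} and \eqref{wiener}, $I\to0$. Hence $\|Q\|\to0$ in this case too.

\textbf{Step 4: construction of the state.}
By Assumption \ref{a3}(i), the condition $\phi=0$ is imposed at one end at least. If it is imposed at both, set $\sigma_0=\int\psi\dd x\big/\int k^{-1}\dd x$. Otherwise set $\sigma_0=0$. Let $\Psi$ be the primitive of $\psi-\sigma_0/k$ that vanishes wherever $\phi=0$ is imposed. Define
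\[
X=\big((y-\Psi,\psi),\ i\lambda(y,\psi),\ (1-e^{-i\lambda s})\psi'\big).
\]
Its shear force is $S_0+\sigma_0$ and its bending moment is $M$. Thus $X\in\Dom(\A)$, and
\[
(i\lambda-\A)X=\big((-i\lambda\Psi,0),\ (0,\sigma_0/\rho_2),\ 0\big).
\]
The norm of this vector is at most $C\|\lambda\psi\|$, which tends to zero. Moreover, $\|X\|_E\to1$, and the past strain $e^{-i\lambda s}\psi'$ has norm $\|\psi'\|\to0$. Dividing $X$ by $\|X\|_E$ completes the proof.
\end{proof}

\section{ISS and iISS assessment}\label{sec:5}

\subsection{Construction of a renewal inequality}
Proposition \ref{unif} and Plancherel's theorem give estimates in $L^2$ over all times. To localize them, we commute the memory with a slowly varying weight. This device is modeled on Sj\"ostrand's proof of Wiener's inversion lemma \cite{Sjo}.

We allow an additional source $r\in W^{1,\infty}(\R;L^2(0,1))$ on the right-hand side of the formula for $M$ in \eqref{law}. A \emph{complete solution} is a solution of this system for all $t\in\R$ that has the regularity and boundedness stated in Proposition \ref{wp} and for which $u$ is bounded. We put
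\[
y(t)=\|U(t)\|_{H^1}+\|U_t(t)\|+\sum_{j=0,1}\big(|U_t(j,t)|+|\Sigma(j,t)|\big),\qquad z(t)=u(t)+\|r(t)\|+\|r_t(t)\|.
\]

Let $\chi=\chi(t)$ be smooth and bounded together with its derivatives. Then $(\chi U,\chi\Sigma)$ solves the same system, with $F,w_j,d_j,r$ replaced by
\begin{equation}\label{cut}
\chi F+\rho(2\chi'U_t+\chi''U),\qquad\chi w_j,\qquad\chi d_j,\qquad\chi r-aK_\chi.
\end{equation}
Here the commutator and its derivative are
\begin{equation}\label{comm}
\begin{aligned}
K_\chi(t)&=\int_0^\infty g(s)\big(\chi(t)-\chi(t-s)\big)\psi_x(t-s)\dd s,\\
K_\chi'(t)&=\int_0^\infty\Big(g'(s)\big(\chi(t)-\chi(t-s)\big)+g(s)\chi'(t)\Big)\psi_x(t-s)\dd s.
\end{aligned}
\end{equation}
The second formula requires only $\psi_x\in L^\infty(\R;L^2(0,1))$. Indeed, $sg(s)\to0$ as $s\to0$, and $s|g'(s)|$ is integrable. Hence $t\mapsto g(t-\sigma)(\chi(t)-\chi(\sigma))\mathbf 1_{t>\sigma}$ is locally absolutely continuous for each $\sigma$, and Fubini's theorem applies.

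For $\varepsilon\in(0,1]$ and $T\in\R$, set
\[
\chi_T(t)=\frac1{\cosh(\varepsilon(t-T))},\qquad Y(T)=\|\chi_Ty\|_{L^2(\R)},\qquad Z(T)=\|\chi_Tz\|_{L^2(\R)}.
\]

\begin{lemma}\label{ren}
Assume {\rm(C)}. There are $\varepsilon\in(0,1]$ and a positive measure $\mathfrak m$ on $\R_{\ge0}$, of mass at most $2$, such that every complete solution satisfies
\[
Y(T)\le C\int_{[0,\infty)}Z(T-s)\,\mathfrak m(\mathrm ds),\qquad T\in\R.
\]
For each regular majorant $\Gamma$, we have $\mathfrak m((t,\infty))\le C\Gamma(t)$ for $t\ge0$.
\end{lemma}

\begin{proof}
We have $|\chi_T'|,|\chi_T''|\le\varepsilon\chi_T$. The bound on $\chi_T'/\chi_T$ gives
\[
|\chi_T(t)-\chi_T(t-s)|\le\min\{1,\varepsilon s\}\big(\chi_T(t)+\chi_T(t-s)\big).
\]
Let $\kappa_\varepsilon(s)=\min\{1,\varepsilon s\}(g(s)+|g'(s)|)+\varepsilon g(s)$. By dominated convergence, $\|\kappa_\varepsilon\|_{L^1}\to0$ as $\varepsilon\to0$. By \eqref{comm} and Minkowski's inequality,
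\[
\|K_{\chi_T}\|_{H^1(\R;L^2)}\le\int_0^\infty\kappa_\varepsilon(s)\big(Y(T-s)+Y(T)\big)\dd s.
\]

The functions $\chi_TU$ and $\chi_T\Sigma$ and the data \eqref{cut} are integrable in time. Their Fourier transforms solve \eqref{freq} for every $\lambda$, with $r_1=0$. Proposition \ref{unif} and Plancherel's theorem give
\[
Y(T)\le C_0\Big(Z(T)+\big(\varepsilon+\|\kappa_\varepsilon\|_{L^1}\big)Y(T)+(\kappa_\varepsilon*Y)(T)\Big),
\]
where $C_0$ does not depend on $\varepsilon$. Fix $\varepsilon$ so that $C_0(\varepsilon+\|\kappa_\varepsilon\|_{L^1})\le\frac14$, and put $\kappa=2C_0\kappa_\varepsilon$. Then
\[
Y\le2C_0Z+\kappa*Y,\qquad\|\kappa\|_{L^1}\le\tfrac12.
\]
Since $Y$ is bounded, iteration proves the first assertion with $\mathfrak m=\sum_{n\ge0}\kappa^{*n}$, where $\kappa^{*0}$ is the Dirac mass at zero.

For $t\ge4$, monotonicity of $g$ gives
\begin{equation}\label{tail}
\int_{t-1}^\infty\big(g(s)+|g'(s)|\big)\dd s=G(t-1)+g(t-1)\le2G(t-2)\le C\Gamma(t).
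\end{equation}
Hence $\int_t^\infty\kappa(s)\dd s\le C\Gamma(t)$ for all $t\ge0$. With $m=\log_2C_\Gamma$, we also have
\begin{equation}\label{dbl}
\Gamma(t/n)\le Cn^m\Gamma(t)\quad(n\ge1),\qquad\Gamma(t)\ge c(1+t)^{-m}.
\end{equation}
If a sum of $n$ numbers exceeds $t$, one of them exceeds $t/n$. Therefore
\[
\mathfrak m((t,\infty))\le\sum_{n\ge1}n2^{1-n}\int_{t/n}^\infty\kappa(s)\dd s\le C\Gamma(t).\qedhere
\]
\end{proof}

\subsection{Stability analysis}

\begin{proof}[Proof of Theorem \ref{thm1}]
We first assume (C) and prove \eqref{iss}. By linearity, the disturbances and the initial state can be treated separately. In both cases we use the following consequence of \eqref{eta}:
\begin{equation}\label{Ey}
\|X(t)\|_E^2\le C\big(\|U(t)\|_{H^1}^2+\|U_t(t)\|^2\big)+C\int_0^\infty g(s)\|\psi_x(t-s)\|^2\dd s.
\end{equation}

\textbf{Step 1: the response to disturbances.}
Let $X_0=0$, and fix $T>0$ with $0<[u]_T<\infty$. By density and causality, we may assume that $F$ is smooth in time and supported in $(0,T)$. We may also change the boundary data after time $T$. We cut off $d_j$ and $w_j'$ within a very short time, and then return $w_j$ to zero in unit time. Since $|w_j(T)|\le C[u]_T$, this gives smooth, compactly supported data with $\sup_t[u]_t\le C[u]_T$.

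Extended by zero to $t<0$, the solution is complete, with $r=0$. The exponential decay of the weight gives $\sup Z\le C[u]_T$. By Lemma \ref{ren},
\[
\sup_{\tau\in\R}\|y\|_{L^2(\tau-1,\tau)}\le C\sup Y\le C[u]_T.
\]
This yields $\|U(T)\|\le C[u]_T$. By \eqref{Ey}, it also yields $\int_{T-1}^T\|X(t)\|_E^2\dd t\le C[u]_T^2$.

At each end, $\Sigma\cdot\overline{U_t}=\Sigma\cdot\overline{w_j'}+d_j\cdot\overline{(U_t-w_j')}$. Hence \eqref{energy} gives $\frac{\mathrm d}{\mathrm dt}\|X\|_E^2\le Cu(y+u)$, and
\[
\|X(T)\|_E^2\le\int_{T-1}^T\big(\|X\|_E^2+Cu(y+u)\big)\dd t\le C[u]_T^2.
\]
By \eqref{gard}, $\|X(T)\|_\X\le C[u]_T$.

\textbf{Step 2: the free response.}
Let $u=0$ and $R=R(X_0)<\infty$. By contractivity, $\|\psi_x(t)\|\le CR$ for a.e.\ $t\in\R$. The averages $\sigma^{-1}\int_0^\sigma e^{t\A}X_0\dd t$ belong to $\Dom(\A)$ and converge to $X_0$ as $\sigma\to0$. Their past strains are averages of $\psi_x$, so they too are bounded by $CR$. We may thus assume that $X_0\in\Dom(\A)$.

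Choose a smooth $\chi$ with $\chi=0$ for $t\le\frac12$ and $\chi=1$ for $t\ge1$. Then $(\chi U,\chi\Sigma)$ is a complete solution with the data \eqref{cut}. Let $y,z,Y,Z$ refer to this solution. By \eqref{comm} and \eqref{tail}, we have $z=0$ for $t\le0$ and $z(t)\le CR\,\Gamma(t)$ for $t\ge0$.

It follows that $Z\le CR$ on $\R$. Splitting the integral that defines $Z(T)$ at $t=T/2$ and using \eqref{dbl}, we get
\[
Z(T)\le CR\big(e^{-\varepsilon T/2}+\Gamma(T/2)\big)\le CR\,\Gamma(T),\qquad T\ge0.
\]
Splitting the integral in Lemma \ref{ren} at $s=T/2$ then gives $Y(T)\le CR\,\Gamma(T)$ for $T\ge0$.

Let $T\ge4$. We integrate \eqref{Ey} over $(T-1,T)$. For $s\le T/2$ we use the bound on $Y(T-s)$, and for $s>T/2$ we use $\|\psi_x\|\le CR$. Since the energy is nonincreasing,
\[
\|X(T)\|_E^2\le\int_{T-1}^T\|X(t)\|_E^2\dd t\le CR^2\big(\Gamma(T/2)^2+G(T/2)\big)\le CR^2\,\Gamma(T).
\]
For $T\le4$, the same bound follows from contractivity. This proves \eqref{iss}.

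Taking $\Gamma(t)=t^{-1}\int_0^tG(s)\dd s$, we see that (i) implies (ii), (iii), and (v). Each of (ii) and (iii) implies (iv). It remains to show that (iv) and (v) fail when (C) fails.

\textbf{Step 3: failure of uniform decay.}
Take $X_n$ and $\lambda_n$ from Proposition \ref{quasi}, and put $\varepsilon_n=\|(i\lambda_n-\A)X_n\|_E$. By Duhamel's formula,
\begin{equation}\label{almost}
\|e^{t\A}X_n-e^{i\lambda_nt}X_n\|_E\le\varepsilon_nt.
\end{equation}
Thus $\|e^{t\A}X_n\|_E\to1$ for every $t$, while $R(X_n)\le C$. This contradicts (iv).

\textbf{Step 4: growth of the gain.}
By contractivity and \eqref{almost},
\[
\|(e^{t\A})^*X_n-e^{-i\lambda_nt}X_n\|_E^2\le2-2\re\langle X_n,e^{-i\lambda_nt}e^{t\A}X_n\rangle_E\le2\varepsilon_nt.
\]
Fix $T>0$ and apply the force $f(t)=e^{i\lambda_nt}\rho_1W_{n,1}$ on $(0,T)$, with all other data zero. Put $V_n=(0,(W_{n,1},0),0)$. As $n\to\infty$,
\[
\langle X(T),X_n\rangle_E=\int_0^Te^{i\lambda_nt}\big\langle V_n,(e^{(T-t)\A})^*X_n\big\rangle_E\dd t=\frac T2e^{i\lambda_nT}+o(1).
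\]
Hence $\|X(T)\|_E\ge T/4$ for large $n$, whereas $\|f\|_{L^p(0,T;L^2)}\le CT^{1/p}$. This proves \eqref{growth}. For $p>1$, the norms of the maps $f\mapsto X(T)$ are therefore unbounded in $T$. By the uniform boundedness principle, (v) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(i) Let $X_0=((0,\psi_*),0,0)$ with $0\ne\psi_*\in H_0^1(0,1)$, and let $u=0$. The past strain is constantly $\psi_*'$. Hence $\eta^t(s)=\psi_x(t)-\psi_*'$ for $s>t$, and
\[
G(t)\|\psi_*'\|^2\le2\|\eta^t\|_{L_g^2}^2+2g_0\|\psi_x(t)\|^2\le C\|X(t)\|_\X^2.
\]
This is the lower bound. With Theorem \ref{thm1}, it shows that the two conditions are necessary for PiISS. They are sufficient by \eqref{iss} with $\Gamma(t)=C(1+t)^{-m}$.

(ii) EiISS implies that $e^{t\A}$ is exponentially stable. Exponential stability implies (C) by Theorem \ref{thm1}. It also implies \eqref{cp}, by the argument of \cite{CP,CDP}. Indeed, for $X_0=(0,0,\eta_0)$ we have $\eta^t(s)=\psi_x(t)+\eta_0(s-t)$ for $s>t$. Hence
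\[
\int_0^\infty g(t+s)\|\eta_0(s)\|^2\dd s\le C\|X(t)\|_\X^2\le Ce^{-mt}\int_0^\infty g(s)\|\eta_0(s)\|^2\dd s
\]
for every $\eta_0$, which gives \eqref{cp}.

Conversely, assume (C) and \eqref{cp}. In view of Step 1 of the preceding proof, it suffices to show that $e^{t\A}$ is exponentially stable. We use the Gearhart--Pr\"uss theorem \cite{Pru} in the form of \cite[Lemma 4]{CDP}: a contraction semigroup on a Hilbert space is exponentially stable if $\|X\|\le C\|(i\lambda-\A)X\|$ for all $\lambda\in\R$ and $X\in\Dom(\A)$.

Let $(i\lambda-\A)X=X^*$, so that \eqref{res} holds with $\omega=i\lambda$. By \eqref{cp}, right translation decays exponentially on $L_g^2$. Hence $\|\xi\|_{L_g^2}\le C\|X^*\|_E$. Moreover,
\[
\Big|\int_0^\infty g(\sigma+s)e^{-i\lambda s}\dd s\Big|\le\min\Big\{G(\sigma),\frac{2g(\sigma)}{|\lambda|}\Big\}\le\frac{Cg(\sigma)}{1+|\lambda|}.
\]
Fubini's theorem then gives $(1+|\lambda|)\|\int_0^\infty g(s)\xi(s)\dd s\|\le C\|X^*\|_E$.

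Put $\tilde U=U-U^*/(1+i\lambda)$, so that $W=i\lambda\tilde U-U^*/(1+i\lambda)$. The pair $(\tilde U,\Sigma)$ solves \eqref{freq} with $w_j=d_j=0$ and
\[
F=\rho\Big(W^*+\frac{i\lambda U^*}{1+i\lambda}\Big),\quad r_1=\frac{k((\phi^*)'+\psi^*)}{1+i\lambda},\quad r_2=\frac{b_\lambda(\psi^*)'}{1+i\lambda}+a\int_0^\infty g(s)\xi(s)\dd s.
\]
Thus $D\le C\|X^*\|_E$. Proposition \ref{unif} gives $\|U\|_{H^1}+\|W\|\le C\|X^*\|_E$, and \eqref{res} gives the same bound for $\|\eta\|_{L_g^2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\Omega\subset[0,1]$ be a closed nowhere dense set that contains $0$ and $1$ and has measure greater than $1-\varepsilon$. Put $\sigma=0$ on $\Omega$. On each complementary interval $(\alpha,\beta)$, put $\sigma=e^{-1/v}$ with $v(x)=(x-\alpha)(\beta-x)$.

Since $v\le\min\{\frac14,\operatorname{dist}(x,\Omega)\}$, $|v'|\le1$, and $v''=-2$, every derivative of $\sigma$ is $O(\operatorname{dist}(x,\Omega)^2)$. Thus $\sigma\in C^\infty[0,1]$. Also $|\sigma'|\le16e^{-4}<1$, and $\sigma'$ vanishes exactly on $\Omega$ and at the midpoints of the complementary intervals.

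Take $k=b=a=\rho_2=1$. Let $\rho_1=(1+\sigma')^2$ for the first beam and $\rho_1=(1+(\sigma')^2)^2$ for the second. In both cases $\{c_1=c_2\}=\{\sigma'=0\}$. The first beam has $\theta=\sigma$, which vanishes on $\Omega$. The second has $\theta(x)=\int_0^x(\sigma')^2$, which is strictly increasing. Theorems \ref{thm1} and \ref{thm2} give the conclusion.
\end{proof}

\section{Conclusion}\label{sec:6}
We have characterized ISS, iISS, PiISS, and EiISS for nonuniform Timoshenko beams with memory in the bending moment. High-frequency shear waves reach the damping uniformly in only two ways: by reflection at an eccentric pin, or along a set of positive measure on which they keep a fixed phase relative to bending waves. The first way is compatible with the wave speeds of ordinary materials. The second is what the equal wave speed condition becomes for a nonuniform beam.

Our proofs use that the memory acts along the whole beam and that $g$ is absolutely continuous. We leave open the exact criterion for memory confined to part of the beam, and for relaxation functions with jumps.

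\end{document}
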